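# A SHORT PROOF OF THE ADMISSIBILITY OF INCLUSION DIRECTIONS FOR CONTROL PROBLEMS IN THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a set of uniformly elliptic and bounded symmetric diffusion matrices which is local and closed for the $H$-convergence. Casado-Díaz, Couce-Calvo, and Martín-Gómez showed that every bounded measurable inclusion of positive measure, made of one of these materials and placed in another, defines an admissible direction. We give a short proof of this theorem under the original hypotheses. After the classical formula of periodic homogenization, it uses only energy inequalities and the mean value property of harmonic functions. It also shows that the difference quotients converge uniformly, with a rate.

**Key words.** control in the coefficients, admissible directions, $H$-convergence, dilute inclusions

**AMS subject classifications.** 49K20, 35B27

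## 1. Introduction

The design of a conducting material, or its identification from $k$ experiments, leads to the control problem

$$
\min_{A\in M(\Omega)}J(y_1,\dots,y_k),\qquad -\operatorname{div}A\nabla y_i=f_i\ \text{ in }\Omega,\quad y_i\in H^1_0(\Omega),\quad 1\le i\le k. \tag{1.1}
$$

The control set $M(\Omega)$ consists of uniformly elliptic and bounded symmetric matrix functions on a bounded open set $\Omega\subset\mathbf R^N$. Optimality conditions at a solution $A$ come from differentiating along curves in $M(\Omega)$ which start at $A$. The tangents to these curves are called admissible directions. If $M(\Omega)$ is not convex, segments may leave it, and other curves have to be found.

They are provided by the main result of Casado-Díaz, Couce-Calvo, and Martín-Gómez [4, Theorem 4.5]. Let $M(\Omega)$ be local and $H$-closed, let $A,B\in M(\Omega)$, and let $T$ be a bounded set of positive measure in a linear subspace $W$ of $\mathbf R^N$. Their theorem asserts that

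$$
H(x)\xi=(B(x)-A(x))\Big(\xi+\frac1{|T|}\int_T\nabla w\,dz\Big) \tag{1.2}
$$

is an admissible direction. Here $w$ is the perturbation of the potential $\xi\cdot z$ caused by a single inclusion $T$ of material $B(x)$ in an infinite medium $A(x)$. The purpose of this note is to simplify the proof of this result.

We keep the curve chosen in [4]. Thus $A_\varepsilon$ is the homogenized matrix of a periodic array of copies of $T$ with volume fraction $\varepsilon$, and the difficulty is to show that the periodic corrector $u$ is close to $w$. In [4] this is done by extracting a weak-* limit of the rescaled correctors, identifying it through the density theorem of Deny and Lions [5], and deducing strong convergence from the convergence of the energies. The quotient $(A_\varepsilon-A)/\varepsilon$ is then shown to converge in $L^1(\Omega)$. A similar scheme is followed in [10] for one shrinking inclusion.

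The expansion of $A_\varepsilon$ is a form of the Clausius–Mossotti formula, which has its own literature; see, e.g., [7, section 1.7], and [2] for a treatment of Lipschitz inclusions by layer potentials. The closest work to ours is the short proof of Duerinckx and Gloria [6]. It concerns random arrays, which we do not consider, and gives a sharp error bound. It is written for balls, with the remark that the shape is not essential. These authors introduce a third corrector, with Dirichlet conditions on each cell (their Step 2). They compare it with the true corrector (Step 3), and then with $w$, using a cut-off function and the decay of $w$ at infinity (Step 5). Both comparisons rely on an elementary interior estimate (Step 4).

Our observation is that this interior estimate can be applied directly to $u-w$, and that the theorem then follows at once. Indeed, $u-w$ solves the homogeneous equation in the cell, and its energy is bounded independently of $\varepsilon$. By the interior estimate, only a fraction $O(\varepsilon)$ of this energy lies in $T$. So the boundary conditions of $u$ and $w$ never have to be reconciled. The compactness, density, and strong convergence arguments of [4] disappear, and so do Steps 2, 3, and 5 of [6].

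The plan is the following, after the notation is fixed in section 2.

In section 3 we recall the definitions and the periodic homogenization formula, which is also the starting point of [4] and is the only result of homogenization theory that we quote. Then we prove the interior estimate (Lemma 3.4) and the theorem (Theorem 3.5), in the form $A_\varepsilon=A+\varepsilon H+O(\varepsilon^{3/2})$ in $L^\infty(\Omega)$.

In section 4, which is not needed for the theorem, we show that one explicit test function improves the remainder to $O(\varepsilon^2)$.

## 2. Notation

The space of symmetric matrices of order $N$, with the operator norm, is written $\mathcal M_N^s$.

The set $\Omega\subset\mathbf R^N$ is open and bounded. We fix $\alpha,\beta>0$ and a set $M(\Omega)\subset L^\infty(\Omega,\mathcal M_N^s)$ whose elements $B$ satisfy, a.e. in $\Omega$,

$$
\alpha|\xi|^2\le B\xi\cdot\xi\le\beta|\xi|^2\qquad\forall\xi\in\mathbf R^N. \tag{2.1}
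$$

The difference of two such matrices has norm at most $\beta$.

A sequence $A_n$ $H$-converges to $A^*$ (see [8]) if, for every $f\in H^{-1}(\Omega)$, the solutions in $H_0^1(\Omega)$ of $-\operatorname{div}A_n\nabla y_n=f=-\operatorname{div}A^*\nabla y$ satisfy $y_n\rightharpoonup y$ in $H^1_0(\Omega)$ and $A_n\nabla y_n\rightharpoonup A^*\nabla y$ in $L^2(\Omega)^N$. The set $M(\Omega)$ is $H$-closed if it contains the $H$-limits of its sequences.

The letter $W$ stands for a linear subspace of $\mathbf R^N$ of dimension $\ell\ge1$, and $P^W$ for the orthogonal projection onto it. For a matrix $A$ we put $A_W=P^WA|_W$.

Gradients in the variable $z\in W$ are taken with respect to $W$ and regarded as vectors of $\mathbf R^N$. For $S\subset W$, both $|S|$ and $\int_S$ refer to the $\ell$-dimensional measure, and $\|\cdot\|_S$ is the norm of $L^2(S)$.

We write $V=\{v\in H^1_{loc}(W):\ \|\nabla v\|_W<\infty\}$. Modulo constants, this is a Hilbert space.

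For an open cube $Y\subset W$, $H^1_\sharp(Y)$ is the space of $Y$-periodic functions in $H^1_{loc}(W)$.

The letter $c$ denotes positive constants which depend only on $\ell$, $\alpha$, and $\beta$.

## 3. Admissible directions given by an inclusion

We begin with two definitions from [4].

**DEFINITION 3.1.** *For $A\in M(\Omega)$, a function $H\in L^\infty(\Omega,\mathcal M_N^s)$ belongs to the cone $K_A(M(\Omega))$ of admissible directions if there are $\kappa>0$ and $A_\varepsilon\in M(\Omega)$, $\varepsilon>0$, such that*

$$
\|A_\varepsilon-A\|_{L^\infty(\Omega)}\le\kappa\varepsilon,\qquad \lim_{\varepsilon\to0}\frac{A_\varepsilon-A}{\varepsilon}=H\quad\text{a.e. in }\Omega. \tag{3.1}
$$

**DEFINITION 3.2.** *The set $M(\Omega)$ is local if, for some measurable multivalued map $F$ from $\Omega$ to $\mathcal M_N^s$, it consists of all $B\in L^\infty(\Omega,\mathcal M_N^s)$ with $B(x)\in F(x)$ a.e.*

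In particular, a local set which contains $A$ and $B$ also contains $A+\chi_\omega(B-A)$ for every measurable $\omega\subset\Omega$.

Given $A$, $B$, and a measurable set $T\subset W$, we always write

$$
D=B-A,\qquad a(z)=A+\chi_T(z)D,\quad z\in W.
$$

When $A$ and $B$ depend on $x\in\Omega$, this variable acts as a parameter and is usually omitted. The classical formula of periodic homogenization (see [3] and [1, section 2]) reads as follows.

**THEOREM 3.3.** *Let $A,B\in L^\infty(\Omega,\mathcal M_N^s)$ satisfy (2.1). Let $Y\subset W$ be an open cube, $T\subset Y$ a measurable set, and $\chi$ the $Y$-periodic extension of $\chi_T|_Y$. As $\delta\to0$, the matrices $A(x)+\chi(P^Wx/\delta)D(x)$ $H$-converge to the matrix $A^*$ given, for a.e. $x\in\Omega$ and every $\xi\in\mathbf R^N$, by*

$$
A^*\xi=\frac1{|Y|}\int_Ya(\xi+\nabla u), \tag{3.2}
$$

*where $u\in H^1_\sharp(Y)$ solves*

$$
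\int_Ya(\xi+\nabla u)\cdot\nabla v=0\qquad\forall v\in H^1_\sharp(Y). \tag{3.3}
$$

No continuity in $x$ is required. The coefficient is a sum of products of a bounded function of $x$ and a bounded periodic function, and so it is admissible in the sense of [1]. The references take $W=\mathbf R^N$. For $\ell<N$ one applies them on $Y\times Y'$, with $Y'$ a cube of $W^\perp$ of the same side. Integrating the test functions over $Y'$ shows that $u\circ P^W$ solves that cell problem.

From now on, $Y$ is an open cube of $W$ centered at the origin, whose side $L$ is so large that

$$
|z|\le L/8\qquad\forall z\in T. \tag{3.4}
$$

The next lemma says that the energy of a solution cannot concentrate in the inclusion. When $T$ is a ball it is Step 4 of [6, section 3], and the proof by harmonic replacement is the one given there.

**LEMMA 3.4.** *Let $A,B\in\mathcal M_N^s$ be constant matrices satisfying (2.1), and let $T$ be a measurable set satisfying (3.4). If $h\in H^1(Y)$ is such that*

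$$
\int_Ya\nabla h\cdot\nabla v=0\qquad\forall v\in H^1_0(Y), \tag{3.5}
$$

*then*

$$
\|\nabla h\|_T^2\le c\,\frac{|T|}{|Y|}\,\|\nabla h\|_Y^2. \tag{3.6}
$$

*Proof.* Let $g$ minimize $\int_YA\nabla g\cdot\nabla g$ over $h+H^1_0(Y)$. Then $\alpha\|\nabla g\|_Y^2\le\beta\|\nabla h\|_Y^2$ and $\operatorname{div}A_W\nabla g=0$ in $Y$, that is, $g\circ A_W^{1/2}$ is harmonic. The ellipsoid

$$
E=\big\{A_W^{1/2}y:\ y\in W,\ |y|\le L/(4\sqrt\beta)\big\} \tag{3.7}
$$

lies between the centered balls of radii $\sqrt{\alpha/\beta}\,L/4$ and $L/4$. Hence $|Y|\le c|E|$ and $\overline T+E\subset Y$. By the mean value property,

$$
|\nabla g(z)|^2=\Big|\frac1{|E|}\int_{z+E}\nabla g\,\Big|^2\le\frac{\|\nabla g\|_Y^2}{|E|}\le\frac c{|Y|}\|\nabla h\|_Y^2\qquad\forall z\in T. \tag{3.8}
$$

Using $v=h-g$ in the equations of $h$ and of $g$, we also have

$$
\alpha\|\nabla v\|_Y^2\le\int_Ya\nabla v\cdot\nabla v=-\int_Ya\nabla g\cdot\nabla v=-\int_TD\nabla g\cdot\nabla v\le\beta\|\nabla g\|_T\|\nabla v\|_Y.
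$$

Thus $\|\nabla h\|_T\le(1+\beta/\alpha)\|\nabla g\|_T$, and (3.6) follows by integrating (3.8) over $T$. $\square$

We can now prove the main result. Its first assertion is Theorem 4.5 of [4], where $\xi$ runs over the standard basis.

**THEOREM 3.5.** *Assume that $M(\Omega)$ is local and $H$-closed. Let $W\subset\mathbf R^N$ be a linear subspace of dimension $\ell\ge1$, let $T\subset W$ be bounded and measurable with $|T|>0$, and let $A,B\in M(\Omega)$. For a.e. $x\in\Omega$ and every $\xi\in\mathbf R^N$, define $H(x)\xi$ by (1.2), where $w\in V$ solves*

$$
\int_Wa\nabla w\cdot\nabla v=-\int_TD\xi\cdot\nabla v\qquad\forall v\in V. \tag{3.9}
$$

*Then $H\in K_A(M(\Omega))$. Moreover, there are $\varepsilon_0>0$, depending only on $T$, and $A_\varepsilon\in M(\Omega)$ such that*

$$
\|A_\varepsilon-A-\varepsilon H\|_{L^\infty(\Omega)}\le c\,\varepsilon^{3/2},\qquad0<\varepsilon\le\varepsilon_0. \tag{3.10}
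$$

*Proof.* By the Lax–Milgram theorem, $\nabla w$ exists, is unique, and is linear in $\xi$. So $H(x)$ is a well-defined matrix.

Let $Y$ be a centered cube with $|T|/|Y|=\varepsilon$. Since $T$ is bounded, (3.4) holds for all $\varepsilon$ up to some $\varepsilon_0\le1$. For these $\varepsilon$, let $A_\varepsilon$ be the matrix (3.2). Because $M(\Omega)$ is local and $H$-closed, Theorem 3.3 gives $A_\varepsilon\in M(\Omega)$.

Fix a unit vector $\xi$ and a point $x$ at which $A$ and $B$ satisfy (2.1), and put $h=u-w$. The gradient of a periodic function has mean zero. Hence (3.2) reads $A_\varepsilon\xi=A\xi+|Y|^{-1}\int_TD(\xi+\nabla u)$, and so

$$
(A_\varepsilon-A-\varepsilon H)\xi=\frac1{|Y|}\int_TD\nabla h. \tag{3.11}
$$

For the same reason, (3.3) reads

$$
\int_Ya\nabla u\cdot\nabla v=-\int_TD\xi\cdot\nabla v\qquad\forall v\in H^1_\sharp(Y). \tag{3.12}
$$

The choices $v=u$ in (3.12) and $v=w$ in (3.9) give

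$$
\|\nabla u\|_Y\le\frac\beta\alpha|T|^{1/2},\qquad\|\nabla w\|_W\le\frac\beta\alpha|T|^{1/2}. \tag{3.13}
$$

Every $v\in H_0^1(Y)$ is a test function for (3.12) when extended periodically, and for (3.9) when extended by zero. Subtracting the two equations, we see that $h$ satisfies (3.5). Now (3.11), Lemma 3.4, and (3.13) yield

$$
|(A_\varepsilon-A-\varepsilon H)\xi|\le\frac{\beta|T|^{1/2}}{|Y|}\|\nabla h\|_T\le c\,\varepsilon^{3/2}\,\frac{\|\nabla h\|_Y}{|T|^{1/2}}\le c\,\varepsilon^{3/2}. \tag{3.14}
$$

This holds for all $x$ outside a null set which does not depend on $\varepsilon$. Off that set, $H$ is therefore the uniform limit of $(A_\varepsilon-A)/\varepsilon$. In particular, $H$ is measurable, bounded, and symmetric, and (3.10) holds. Setting $A_\varepsilon=A$ for $\varepsilon>\varepsilon_0$, we obtain (3.1) with $\kappa=\|H\|_{L^\infty(\Omega)}+c$. $\square$

*Remark 3.6.* Identity (3.11) is the usual starting point of dilute expansions; compare Step 1 of [6]. In the estimate of its right-hand side, the periodicity of $u$ and the behavior of $w$ at infinity serve only to give the bounds (3.13). This is why no density theorem or decay estimate is needed, and why the dimensions $\ell=1,2$ require no separate treatment.

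## 4. Order of the remainder

The proof of the theorem is complete. As a complement, we show that the last inequality of (3.14) can be improved. The idea is to subtract from $w$ its mean over large ellipsoids, which leaves a function of compact support. This is the smearing of charges based on Newton's theorem, used in electrostatics by Onsager [9].

**PROPOSITION 4.1.** *Under the hypotheses of Theorem 3.5, the matrices $A_\varepsilon$ constructed in its proof satisfy*

$$
\|A_\varepsilon-A-\varepsilon H\|_{L^\infty(\Omega)}\le c\,\varepsilon^2,\qquad0<\varepsilon\le\varepsilon_0. \tag{4.1}
$$

*Proof.* We keep the notation of that proof. By (3.14), it suffices to show that

$$
\|\nabla h\|_Y\le c\,|T|\,|Y|^{-1/2}. \tag{4.2}
$$

Put $p=\chi_TD(\xi+\nabla w)$ and $\sigma=A\nabla w+p$, so that (3.9) becomes $\int_W\sigma\cdot\nabla v=0$ for all $v\in V$. Let $\rho=\chi_E/|E|$, with $E$ given by (3.7). Since $\rho$ is even, the choice $v=\rho*\rho*w$ gives

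$$
\int_W\big(A(\rho*\nabla w)+\rho*p\big)\cdot(\rho*\nabla w)=0.
$$

Together with Young's convolution inequality and (3.13), this implies

$$
\alpha\|\rho*\nabla w\|_W\le\|\rho*p\|_W\le|E|^{-1/2}\|p\|_{L^1(W)}\le c\,|T|\,|Y|^{-1/2}. \tag{4.3}
$$

Now define

$$
\varphi=w-\rho*w,\qquad\psi=\sigma-\rho*\sigma=A\nabla\varphi+p-\rho*p.
$$

Outside $\overline T$ we have $p=0$ and $\operatorname{div}A_W\nabla w=0$. By the mean value property, $\varphi$ vanishes outside the compact subset $\overline T+E$ of $Y$, and then so does $\psi$. Thus $\varphi\in H^1_0(Y)$. Moreover, $P^W\psi$ is divergence free because $P^W\sigma$ is. Since its support is compact in $Y$, we get $\int_Y\psi\cdot\nabla v=0$ for every $v\in H^1(Y)$.

By the definitions,

$$
a\nabla\varphi+\chi_TD\xi=\psi+r,\qquad\text{where }\ r=\rho*p-\chi_TD(\rho*\nabla w).
$$

So the test function $v=u-\varphi$ in (3.12) gives

$$
\alpha\|\nabla v\|_Y^2\le\int_Ya\nabla v\cdot\nabla v=-\int_Y(\psi+r)\cdot\nabla v\le\|r\|_Y\|\nabla v\|_Y.
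$$

As $\nabla h=\nabla v-\rho*\nabla w$, inequality (4.2) follows from (4.3). $\square$

*Remark 4.2.* For this family $A_\varepsilon$, the exponent in (4.1) cannot be increased in general. If $N=\ell=1$, then $H=A(B-A)/B$ and

$$
A_\varepsilon=\Big(\frac{1-\varepsilon}A+\frac\varepsilon B\Big)^{-1}=A+\varepsilon H+\varepsilon^2\,\frac{A(B-A)^2}{B^2}+O(\varepsilon^3).
$$
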